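\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof. }}{\par\noindent{\bf Q.E.D.}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title{Recursive Covering Algorithm: the Complexity of Global Minimization under Higher Order Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines the complexity exponent of global minimization for functions of $d\ge 2$ variables whose $n$-th derivative is nonnegative along every line, where $n\ge4$ is even. Such functions need be neither convex nor $n-1$ times differentiable. An adaptive algorithm finds and certifies their global minimum to within $\eps$ from $\eps^{-(d-1)/n-\eta}$ function values, up to a constant factor, for any $\eta>0$. No method, even a randomized one, has an exponent below $(d-1)/n$. If the $n$-th derivative is only bounded from below, then the same algorithm attains the optimal order $\eps^{-d/n}$, which classically requires a two-sided bound.
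\end{abstract}

\section{Introduction}
\label{intro}

The global minimum of a function cannot be certified from finitely many values without some prior information. A basic task of global optimization is to find out which information makes the search efficient when the target function is not convex.

The classical choice is a bound on a derivative. The method of Piyavskii and Shubert \cite{Piyavskii}, \cite{Shubert} uses a Lipschitz constant, and the cost of certified Lipschitz optimization is now understood instance by instance \cite{Bachoc}, \cite{Zhao}. For functions of $d$ variables with bounded derivatives of order $n$, the worst case requires on the order of $\eps^{-d/n}$ values \cite{NY}, \cite{Novak}. Brute-Force Search (BFS) on a uniform grid, followed by interpolation, already attains this order. One-sided bounds on the second derivative are the basis of the methods in \cite{ADFN}, \cite{Breiman}, \cite{Hager}.

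A different choice is a sign condition. If the second derivative is nonnegative, then $O(\log(1/\eps))$ values suffice on a convex set of fixed dimension \cite{NY}. Nikitin \cite{Nikitin} showed that the sign of a higher derivative is useful too. His Leap Gradient Algorithm (LGA) minimizes a univariate function by recursively minimizing its divided differences, and it needs no Lipschitz constant. By \cite[Theorem 2]{Nikitin}, the recursion has depth at most $n-1$ when $f^{(n)}\ge0$.

This paper asks what that hypothesis is worth in several variables. A function whose $n$-th derivative is nonnegative along every line is called {\it $n$-convex}. The notion goes back to Popoviciu \cite{Popoviciu}; for several variables see Ger \cite{Ger}. For odd $n$, reversing the direction of a line shows that only polynomials qualify. For even $n\ge4$ the class is rich, and the set of minimizers can be a sphere. The known regularity of $n$-convex functions, combined with the classical theory, gives the upper bound $\eps^{-d/(n-1)}$. We are not aware of an earlier study of the complexity of this class for $d\ge2$.

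Our result is as follows. Let $n\ge4$ be even and $d\ge2$. Suppose that the $n$-th derivative of $f$ in every unit direction is at least $-L$, where $L\ge0$, and that $f$ lies within distance $M$ of the polynomials of degree less than $n$. Then, for $\eps\le cM$, the number $N$ of values needed to minimize $f$ over a cube to within $\eps$ satisfies
\begin{equation}
\label{main}
c\Big[\Big(\frac M\eps\Big)^{\frac{d-1}{n}}+\Big(\frac L\eps\Big)^{\frac dn}\Big]\;\le\;N+1\;\le\;
C_\eta\Big[\Big(\frac M\eps\Big)^{\frac{d-1}{n}+\eta}+\Big(\frac L\eps\Big)^{\frac dn}\Big]
\end{equation}
for every $\eta>0$. The upper bound is delivered by the Recursive Covering Algorithm (RCA), which does not know $M$ and works for every compact semialgebraic feasible set. Thus the upper half of the classical bound on the $n$-th derivative is superfluous, and the sign condition $L=0$ saves exactly one dimension. In particular, in several variables the logarithmic complexity of convex minimization does not extend to any higher even order.

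The main difficulty is to show that the minimizers can be covered by few convex cells, of arbitrary eccentricity, on each of which $f$ is almost a polynomial. Several tools are borrowed. Macbeath regions are used as in \cite{ELR}, \cite{AFM}, and the idea of counting them through polar volumes appears in \cite{AFM2}. Lowering the dimension of a nonnegative function by the implicit function theorem is an idea of Fefferman and Phong \cite{FP}. Repeated rescaling with bounded semialgebraic complexity is in the spirit of Yomdin \cite{Yomdin}.

The paper is arranged in the following way.

Section \ref{algorithm} describes the class of target functions and RCA.

Section \ref{flat} covers the minimizers at which the function is flat.

Section \ref{recursion} treats all other minimizers by recursion on the dimension.

Section \ref{global} proves the upper bound in (\ref{main}).

Section \ref{comparison} proves the lower bound and compares RCA with BFS.

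\section{RCA: coverings of the global minimum}
\label{algorithm}

Throughout, $n\ge4$ is even, $d\ge2$, $Q=[-1,1]^d$, and {\it smooth} means of class $C^n$. Let $\Pi$ be the space of polynomials of total degree less than $n$, and put
$$
E(f,S)=\inf_{p\in\Pi}\ \sup_{S}|f-p|.
$$
The letters $c,C$ denote positive constants that do not depend on the small parameters $\eps,\delta,r,\sigma$.

For a continuous function $f$ on an open set $U\subset\R^k$ and a $k\times k$ matrix $A$, consider the condition
\begin{equation}
\label{A}
\partial_v^n f\ge-|Av|^n\quad\mbox{for all } v\in\R^k,
\end{equation}
understood in the sense of distributions. The function is {\it $n$-convex} if (\ref{A}) holds with $A=0$. It is {\it $n$-semiconvex} if every point has a neighborhood where (\ref{A}) holds with some $A$. Condition (\ref{A}) says that $f+|Ax|^n/n!$ is $n$-convex. It is preserved by mollification and by locally uniform limits, so it passes to restrictions to lines.

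We study the problem
$$
f(x)\quad\to\quad\min_{x\in X},
$$
where $X\subset Q$ is a given nonempty compact semialgebraic set. The function $f$ is continuous on $3Q$, can be evaluated there, and satisfies
\begin{equation}
\label{L}
\partial_v^nf\ge-L|v|^n\quad\mbox{for all } v\in\R^d
\end{equation}
in the interior of $3Q$, with a given $L\ge0$. The cost of a method is the number of evaluations of $f$.

We first record two elementary consequences of (\ref{A}). Let $G$ be the uniform grid of $(n+1)^d$ points in $3Q$ that includes the vertices.

\begin{theorem}
\label{regularity}
{\rm(a)} Let $f$ satisfy (\ref{A}) on $U$, with $|f|\le b$ and $\|A\|^n\le b$. Then $f\in C^{n-2}$ and $D^{n-2}f$ is locally Lipschitz. At distance more than $\rho$ from $\partial U$, the derivatives of orders up to $n-1$ are (essentially) bounded by $C(n,k,\rho)\,b$.

{\rm(b)} There is $C_0=C_0(n,d)$ with the following property. If $f$ is continuous on $3Q$, satisfies (\ref{A}) inside $3Q$ with $\|A\|\le1$, and $|f|\le1$ on $G$, then $|f|\le C_0$ on $3Q$ and $f$ is $C_0$-Lipschitz on $2Q$.
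\end{theorem}

\begin{proof}
Adding $|A(x-x_0)|^n/n!$, where $x_0$ is the point under consideration in (a) and $x_0=0$ in (b), reduces both statements to $A=0$.

(a) Let $f$ be smooth, $|v|=1$, and $\varphi(t)=f(x_0+tv)$. By the mean value theorem for divided differences, for every $j<n$ each of the intervals $[-\rho,-\rho/2]$, $[-\rho/2,\rho/2]$, $[\rho/2,\rho]$ contains a point where $|\varphi^{(j)}|\le Cb$. Since $\varphi^{(n-1)}$ is nondecreasing, it is bounded by $Cb$ on the middle interval. Integration bounds the lower derivatives there, and polarization bounds the mixed derivatives. The general case follows by mollification and the Arzel\`a--Ascoli theorem.

(b) In one variable, let $t_0<\dots<t_n$ be the nodes. Let $P_1,P_0\in\Pi$ interpolate $f$ at $t_1,\dots,t_n$ and at $t_0,\dots,t_{n-1}$ respectively. If $t\in(t_0,t_n)$ is not a node, then $f(t)-P_1(t)$ and $f(t)-P_0(t)$ are nonnegative divided differences multiplied by
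$$
\prod_{i=1}^n(t-t_i)\quad\mbox{and}\quad\prod_{i=0}^{n-1}(t-t_i).
$$
These products have opposite signs. Hence $f(t)$ lies between $P_0(t)$ and $P_1(t)$, and $|f(t)|\le C\max_i|f(t_i)|$. Apply this to one coordinate after another, and then use (a).
\end{proof}

A {\it node} is an affine bijection $T$ of $\R^d$ with $T(3Q)\subset3Q$. It represents the problem of minimizing $f$ over $X\cap T(Q)$. We write $T'$ for its linear part and put
$$
X_T=Q\cap T^{-1}(X),\qquad s(T)=E(f,T(G))+L\|T'\|^n .
$$
Let $P\in\Pi$ attain $E(f,T(G))$. Both $s(T)$ and $P$ are found from $(n+1)^d$ values of $f$. After scaling, Theorem \ref{regularity}(b) gives
\begin{equation}
\label{certificate}
|f-P|\le C_0\,s(T)\quad\mbox{on } T(3Q).
\end{equation}
Fix a rational number $\alpha$ with $(d-1)/n<\alpha<d/n$ and a precision $\eps>0$.

\paragraph{\bf Recursive Covering Algorithm (RCA).}

\begin{itemize}
\item[\bf STEP 0.] Start with the list that consists of the identity map.

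\item[\bf STEP 1.] If the list is empty, then {\bf STOP} and return the recorded point with the least value of $f$. Otherwise remove a node $T$ from the list. If $X_T$ is empty, repeat {\bf STEP 1}.

Calculate $s=s(T)$ and $P$. If $2C_0s\le\eps$, then record a minimizer of $P$ on $X\cap T(Q)$ together with its value of $f$, and repeat {\bf STEP 1}. Otherwise set
$$
F=\frac{(f-P)\circ T}{s},\qquad p=\frac{P\circ T}{s},\qquad A=\Big(\frac Ls\Big)^{1/n}T',\qquad\theta=1 .
$$

\item[\bf STEP 2.] If $|\det A|\le\theta$, go to {\bf STEP 3}. Otherwise let $h$ be the largest integer power of $2$ such that $2\sqrt d\,h$ does not exceed the least singular value of $T'$. Divide $Q$ into $h^{-d}$ cubes $a+hQ$. For each cube that meets $T(Q)$, add the node $x\mapsto a+hx$ to the list, unless {\bf STEP 2} has added it before. Go to {\bf STEP 1}.

\item[\bf STEP 3.] From values on a grid with mesh of order $\theta/C_0$, build a piecewise linear $\tilde F$ with $|F-\tilde F|\le\theta/4$ on $2Q$. Look for affine bijections $R_i$ with $R_i(3Q)\subset2Q$ such that the sets $R_i(Q)$ cover
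\begin{equation}
\label{target}
\{x\in X_T:\ \tilde F(x)+p(x)\le\min_{X_T}(\tilde F+p)+\theta/2\}
\end{equation}
and
\begin{equation}
\label{test}
\sum_i\Big(E(\tilde F,R_i(G))+\|AR_i'\|^n+\frac\theta2\Big)^\alpha\le\frac12 .
\end{equation}
If they exist, add the nodes $T\circ R_i$ to the list and go to {\bf STEP 1}. Otherwise halve $\theta$ and go to {\bf STEP 2}.
\end{itemize}

The function $F$ satisfies (\ref{A}) with $\|A\|\le1$, and $|F|\le1$ on $G$, so Theorem \ref{regularity}(b) applies to it. Inequality (\ref{test}) allows at most $(2/\theta)^\alpha$ maps. The search in {\bf STEP 3} is therefore a finite semialgebraic problem. It is decidable by the Tarski--Seidenberg theorem and needs no further values of $f$.

\begin{example}
Let $p$ be any cubic polynomial and $\lambda_i,\mu_i\ge0$. The function
$$
f(x)=(|x|^2-1)^2+p(x)+\sum_i\lambda_i\max(0,\,a_i\cdot x+b_i)^3+\sum_i\mu_ie^{c_i\cdot x}
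$$
is $4$-convex. For general $4$-convex functions in the plane, BFS needs on the order of $\eps^{-2/3}$ values, whereas RCA needs $O(\eps^{-1/4-\eta})$. A two-sided bound on the fourth derivative, with no sign condition, leads to $\eps^{-1/2}$.
\end{example}

\section{Covering the flat minima}
\label{flat}

A {\it cell} is a centrally symmetric convex body $B$, and $\lambda B$ is its dilation about its center. For an $n$-semiconvex function $f$ on $U\subset\R^k$ put
\begin{gather*}
\Delta_f(x,v)=\big(D^{n-2}f(x+v)-2D^{n-2}f(x)+D^{n-2}f(x-v)\big)[v,\dots,v],\\
\omega_f(B)=\sup\{|\Delta_f(x,v)|:\ x\pm v\in B\}.
\end{gather*}
These quantities do not change when a polynomial from $\Pi$ is added to $f$. For smooth $f$,
\begin{equation}
\label{hat}
\Delta_f(x,v)=\int_{-1}^1(1-|t|)\,\partial_v^nf(x+tv)\,dt .
\end{equation}
Whitney's inequality for convex bodies \cite{DL} states that $E(f,B)$ is at most $C(n,k)$ times the supremum of $|\sum_{i=0}^n(-1)^i\binom ni f(x+iv)|$ over $x,\,x+nv\in B$. This $n$-th difference is an average of $\Delta_f(x+tv,v)$ over $1\le t\le n-1$. Therefore
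\begin{equation}
\label{whitney}
E(f,B)\le C(n,k)\,\omega_f(B).
\end{equation}

Let $\beta\ge0$. A set is {\it $\beta$-small for $(f,A)$} if it lies in a countable union of compact sets $K\subset U$ with the following property: there is $C=C(K)$ such that, for all small $r>0$, the set $K$ is covered by at most $Cr^{-\beta}$ cells $B$ with
\begin{equation}
\label{small}
2B\subset U,\qquad\diam(AB)\le Cr,\qquad\omega_f(2B)\le Cr^n .
\end{equation}
When $A$ is the identity we say {\it $\beta$-small for $f$}. This implies smallness for every $A$. Countable unions of $\beta$-small sets are $\beta$-small, so the property can be checked locally. A single point is $0$-small for $f$, as one ball of radius $r^2$ shows.

We begin with a statement about ordinary convex functions. For invertible $A$ it is a version of the economical cap covering \cite{AFM}. The essential point for us is the gain of one dimension when $A$ is singular. Put
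$$
\kappa=k\ \mbox{ if }\det A\ne0,\qquad\kappa=k-1\ \mbox{ if }\det A=0 .
$$

\begin{theorem}
\label{convex}
Let $u$ be a bounded lower semicontinuous convex function on a closed ball $V\subset\R^k$. Suppose that $w(x)=u(x)-|Ax|^2$ is nonnegative and vanishes on a compact set $K$ in the interior of $V$. Then, for $0<\delta<1/2$, the set $K$ is covered by at most $C\delta^{-\kappa/2}\log(1/\delta)$ cells $B$ such that
$$
4B\subset V,\qquad w\le\delta\ \mbox{ on }4B,\qquad\diam(AB)\le\sqrt\delta .
$$
\end{theorem}

\begin{proof}
{\it The cells.} Put $u=+\infty$ outside $V$. For $x$ in the interior of $V$, consider the symmetric convex body
$$
\cM(x)=\{v:\ u(x+v)+u(x-v)-2u(x)\le\delta\}.
$$
If $y-x\in\frac12\cM(x)$, then $\frac14\cM(x)\subset\cM(y)$. Indeed, subtract a supporting affine function so that $u\ge0=u(x)$. Then $u\le\delta$ on $x+\cM(x)$. So the second difference of $u$ at $y$ is at most $2\delta$ for steps $v\in\frac12\cM(x)$, and by convexity it is at most $\delta$ for the steps $v/2$. Using this fact in both directions gives
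\begin{equation}
\label{engulf}
y-x\in\tfrac18\cM(x)\quad\Longrightarrow\quad\tfrac14\cM(x)\subset\cM(y)\subset4\cM(x).
\end{equation}
Since $u$ is Lipschitz near $K$, each $\cM(x)$ with $x\in K$ contains the ball of radius $c\delta$ about the origin. Choose a maximal family of points $x_i\in K$ for which the sets $x_i+\frac1{68}\cM_i$ are disjoint, where $\cM_i=\cM(x_i)$. For any $x\in K$, the set $x+\frac1{68}\cM(x)$ meets one of them. Then $\cM(x)\subset16\cM_i$ by (\ref{engulf}), and so $x$ lies in $B_i=x_i+\frac14\cM_i$. For $v\in\cM_i$,
\begin{equation}
\label{second}
w(x_i+v)+w(x_i-v)+2|Av|^2=u(x_i+v)+u(x_i-v)-2u(x_i)\le\delta .
\end{equation}
Thus the cells $B_i$ have the required properties, and it remains to count them.

{\it The dual cells.} The sets
$$
\cP_i=\{\xi:\ u(y)\ge u(x_i)+\xi\cdot(y-x_i)-\delta\ \mbox{ for all }y\}
$$
are convex bodies lying in a fixed ball. By \cite[Section 23]{Rockafellar}, the support function of $\cP_i$ is
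$$
H(v)=\inf_{t>0}\frac{u(x_i+tv)-u(x_i)+\delta}{t}.
$$
By John's theorem there is an ellipsoid $\cE_i$ centered at the origin with $\xi_i+\cE_i\subset\cP_i\subset\xi_i+k\cE_i$. Denote its support function by $\|\cdot\|_i$. We claim that
\begin{equation}
\label{polar}
\|v\|_i\le\frac{\delta}{5k}\quad\Longrightarrow\quad v\in\cM_i .
\end{equation}
For such $v$ we have $H(v)+H(-v)<\delta/2$. Subtracting an affine function from $u$ changes neither this sum nor $\cM_i$, so we may assume $u\ge0=u(x_i)$. Then $H\ge0$, and hence $H(v)<\delta/2$. This gives $u(x_i+tv)+\delta<t\delta/2$ for some $t$. Necessarily $t>2$, and $u(x_i+v)<\delta/2$ by convexity. The same holds for $-v$, which proves (\ref{polar}). In particular,
\begin{equation}
\label{mahler}
\vol\cM_i\cdot\vol\cE_i\ge c\delta^k .
\end{equation}

Next we show that every point $\xi$ lies in at most $C$ of the sets $\xi_i+\frac12\cE_i$. Put $\tilde u(y)=u(y)-\xi\cdot y$, $\mu=\min\tilde u$ and $\Sigma=\{\tilde u\le\mu+3\delta\}$. If $\xi\in\xi_i+\frac12\cE_i$, then $\xi+\frac12\cE_i\subset\cP_i$, that is,
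$$
\tilde u(y)\ge\tilde u(x_i)-\delta+\tfrac12\|y-x_i\|_i\quad\mbox{for all }y .
$$
Hence $\tilde u(x_i)\le\mu+\delta$, and $\|y-x_i\|_i\le8\delta$ on $\Sigma$. For $v\in\cM_i$ we get $\tilde u(x_i+v)\le2\tilde u(x_i)+\delta-\mu\le\mu+3\delta$. Together with (\ref{polar}) this yields
$$
x_i+\cM_i\subset\Sigma\subset x_i+40k\,\cM_i .
$$
Each of the corresponding disjoint sets $x_i+\frac1{68}\cM_i$ thus occupies a fixed fraction of $\Sigma$, so their number is bounded.

{\it The count.} We now have $\sum\vol\cM_i\le C$ and $\sum\vol\cE_i\le C$. By (\ref{mahler}) and the Cauchy--Schwarz inequality, the number of cells is at most $C\delta^{-k/2}$.

Suppose that $Ae=0$ for a unit vector $e$. The numbers $\ell_i=\max\{t:\ te\in\cM_i\}$ lie in $[c\delta,C]$. Divide the indices into $O(\log(1/\delta))$ groups of the form $\ell\le\ell_i<2\ell$, and fix a group. By (\ref{second}),
$$
u(x_i\pm\ell_ie)-u(x_i)=w(x_i\pm\ell_ie)\le\delta .
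$$
Hence $\cP_i$ lies in the slab $|\xi\cdot e|\le2\delta/\ell$, and $\sum\vol\cE_i\le C\delta/\ell$ over the group.

On a line parallel to $e$ the function $w$ is convex, so the points of the line where $w\le\delta/2$ form an interval $J$. Let $y$ be a point of the line in $x_i+\frac1{68}\cM_i$. Then $y\in J$, by (\ref{second}) and the convexity of the second difference in $v$. If both points $y\pm te$ belong to $J$, then $te\in\cM(y)\subset4\cM_i$, and so $t<8\ell$. Thus $y$ lies within $8\ell$ of an endpoint of $J$. Fubini's theorem gives $\sum\vol\cM_i\le C\ell$ over the group. By (\ref{mahler}) and the Cauchy--Schwarz inequality, the group has at most
$$
C\delta^{-k/2}\,(\ell\cdot\delta/\ell)^{1/2}=C\delta^{-(k-1)/2}
$$
members.
\end{proof}

A zero of $f$ is {\it flat} if all derivatives of $f$ of orders up to $n-2$ vanish there. The next proof rests on the monotonicity of the last divided difference in the recursion of LGA.

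\begin{theorem}
\label{flatzeros}
Let $f\ge0$ satisfy (\ref{A}) on $U\subset\R^k$. Then the set of its flat zeros is $\beta$-small for $(f,A)$ for every $\beta>\kappa$.
\end{theorem}

\begin{proof}
It suffices to consider a compact set $K$ of flat zeros in the interior of a closed ball $V\subset U$. For $x\in K$, $y\in V$ and $0\le t\le1$ we have
\begin{equation}
\label{star}
f(x+t(y-x))\le t^{n-1}\big(f(y)+|A(y-x)|^n\big).
\end{equation}
Indeed, let $\varphi(t)=f(x+t(y-x))+t^n|A(y-x)|^n/n!$. The function $\varphi^{(n-2)}$ is convex and vanishes at $0$, so $\varphi^{(n-2)}(t\tau)\le t\varphi^{(n-2)}(\tau)$. Taylor's formula gives
$$
\varphi(t)=t^{n-2}\int_0^1\frac{(1-\tau)^{n-3}}{(n-3)!}\,\varphi^{(n-2)}(t\tau)\,d\tau\le t^{n-1}\varphi(1).
$$

Let $u$ be the convex envelope on $V$ of the function equal to $|Ax|^2$ on $K$ and to $|Ax|^2+1$ on $V\setminus K$. That function is bounded and lower semicontinuous on a compact set. Hence $u$ is also bounded and lower semicontinuous, and each value $u(y)$ is attained by a convex combination $y=\sum\lambda_ix_i$ of at most $k+2$ points. For this combination,
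$$
w(y)=u(y)-|Ay|^2=\sum_i\lambda_i|A(x_i-y)|^2+\sum_{x_i\notin K}\lambda_i .
$$
So $w\ge0$, and clearly $w=0$ on $K$. We claim that, for $0<\delta<1/2$,
\begin{equation}
\label{majorant}
w(y)\le\delta\quad\Longrightarrow\quad f(y)\le C\delta^{n/2}.
\end{equation}

Merge the points outside $K$ into their barycenter $x_0$, which has weight $\lambda_0\le\delta$. If there are none, take $x_0=y$ and $\lambda_0=0$. Number the other points $x_1,\dots,x_m\in K$ so that $0<\lambda_1\le\dots\le\lambda_m$. By Jensen's inequality, $\sum_{i=0}^m\lambda_i|A(x_i-y)|^2\le\delta$. Put $\Lambda_i=\lambda_0+\dots+\lambda_i$, and let $y_i$ be the barycenter of $x_0,\dots,x_i$, with $y_0=x_0$. Inequality (\ref{star}) with $t=\Lambda_{i-1}/\Lambda_i$ gives
\begin{equation}
\label{chain}
\Lambda_i^{n-1}f(y_i)\le\Lambda_{i-1}^{n-1}f(y_{i-1})+\Lambda_{i-1}^{n-1}|A(y_{i-1}-x_i)|^n .
\end{equation}
By Jensen's inequality again, $\Lambda_{i-1}|A(y_{i-1}-y)|^2\le\delta$. Since $\Lambda_{i-1}\le\delta+m\lambda_i$, we also have $\Lambda_{i-1}|A(x_i-y)|^2\le C\delta$. As $n-1\ge n/2$, the last term in (\ref{chain}) is at most $C\delta^{n/2}$. So is $\Lambda_0^{n-1}f(y_0)$. Summing (\ref{chain}) proves (\ref{majorant}).

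Apply Theorem \ref{convex} with $\delta=r^2$. It gives $O(r^{-\beta})$ cells $B$ with $\diam(AB)\le r$ and $0\le f\le Cr^n$ on $4B$. If $x\pm v\in2B$, then $x\pm2v\in4B$. On $(-2,2)$ the function $t\mapsto f(x+tv)$ is then bounded by $Cr^n$, and its $n$-th derivative is at least $-|Av|^n\ge-r^n$. Theorem \ref{regularity}(a) gives $|\Delta_f(x,v)|\le Cr^n$, as required in (\ref{small}).
\end{proof}

\section{Recursive reduction of the dimension}
\label{recursion}

The zeros that are not flat lie on submanifolds of lower dimension. These submanifolds are not smooth enough for the ordinary chain rule. We therefore state the transfer of coverings in a form that allows approximation.

\begin{theorem}
\label{transfer}
Let $f$ be $n$-semiconvex on $U\subset\R^k$, and let $\Phi$ map an open ball $\Omega\subset\R^j$ into a compact subset of $U$. Suppose that, as $\sigma\to0$, smooth maps $\Phi_\sigma$ with uniformly bounded first and second derivatives converge uniformly to $\Phi$. Suppose also that, for some mollifications $f_\sigma\to f$,
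\begin{equation}
\label{rule}
\partial_v^n(f_\sigma\circ\Phi_\sigma)=D^nf_\sigma(\Phi_\sigma)[\partial_v\Phi_\sigma,\dots,\partial_v\Phi_\sigma]+O(|v|^n)
\end{equation}
uniformly on $\Omega$ and in $\sigma$. Then $g=f\circ\Phi$ is $n$-semiconvex, and $\Phi$ maps sets that are $\beta$-small for $g$ to sets that are $\beta$-small for $f$.

The hypotheses on $\Phi_\sigma$ hold with $\Phi_\sigma=\Phi$ if $\Phi$ is smooth near the closure of $\Omega$.
\end{theorem}

\begin{proof}
By Theorem \ref{regularity}(a), the derivatives of $f_\sigma$ of orders up to $n-1$ are uniformly bounded near the closure of $\Phi(\Omega)$. The last assertion therefore follows from the chain rule.

Put $g_\sigma=f_\sigma\circ\Phi_\sigma$. By (\ref{rule}), $\partial_v^ng_\sigma\ge-C|v|^n$. Hence $g$ is $n$-semiconvex, and $g_\sigma\to g$ locally in $C^{n-2}$ by Theorem \ref{regularity}(a). Also $\Phi_\sigma\to\Phi$ locally in $C^1$, and $D\Phi$ is Lipschitz.

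Let $y\pm v\in\Omega$ with $|v|$ small. Put
$$
\gamma(t)=\Phi_\sigma(y+tv),\qquad z=\gamma'(0),\qquad a(t)=D^{n-1}f_\sigma(\gamma(t))[\gamma'(t),\dots,\gamma'(t)].
$$
On $[-1,1]$ we have $\gamma'=O(|v|)$, $\gamma''=O(|v|^2)$ and $\gamma'-z=O(|v|^2)$. With (\ref{rule}) this gives
\begin{gather*}
a'(t)=\partial_v^ng_\sigma(y+tv)+O(|v|^n),\\
a(t)=\frac d{dt}D^{n-2}f_\sigma(\gamma(t))[z,\dots,z]+O(|v|^n).
\end{gather*}
Integrating by parts in (\ref{hat}), we obtain, up to $O(|v|^n)$,
\begin{align*}
\Delta_{g_\sigma}(y,v)&=\int_0^1a\,dt-\int_{-1}^0a\,dt\\
&=\big(D^{n-2}f_\sigma(\gamma(1))-2D^{n-2}f_\sigma(\gamma(0))+D^{n-2}f_\sigma(\gamma(-1))\big)[z,\dots,z].
\end{align*}
Since $\gamma(\pm1)=\gamma(0)\pm z+O(|v|^2)$, letting $\sigma\to0$ yields
\begin{equation}
\label{deltas}
\Delta_g(y,v)=\Delta_f(\Phi(y),D\Phi(y)v)+O(|v|^n).
\end{equation}

Now let a cell $B$ satisfy (\ref{small}) for $g$ and the identity matrix. Let $\Lambda$ be the affine Taylor approximation of $\Phi$ at the center of $B$, and let $B'$ be the closed $Cr^2$-neighborhood of $\Lambda(B)$. For a suitable $C$, this is a cell of diameter $O(r)$ that contains $\Phi(B)$, and $2B'\subset U$ when $r$ is small. If $x\pm z\in2B'$, then $x\pm z=\Lambda(y\pm v)+O(r^2)$ for some $y\pm v\in2B$. Hence
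$$
x=\Phi(y)+O(r^2),\qquad z=D\Phi(y)v+O(r^2).
$$
Replace $(x,z)$ by $(\Phi(y),D\Phi(y)v)$ in the definition of $\Delta_f$. As $D^{n-2}f$ is Lipschitz, its second difference is $O(r)$ and changes by $O(r^2)$. The tensor $z^{\otimes(n-2)}$ is $O(r^{n-2})$ and changes by $O(r^{n-1})$. So $\Delta_f$ changes by $O(r^n)$, and (\ref{deltas}) gives $\omega_f(2B')\le\omega_g(2B)+Cr^n$.
\end{proof}

\begin{theorem}
\label{zeros}
Let $f\ge0$ be $n$-semiconvex on $U\subset\R^k$, and let $Z$ be its zero set.

{\rm(a)} $Z$ is $\beta$-small for $f$ for every $\beta>k$.

{\rm(b)} If $f$ satisfies (\ref{A}) with a singular matrix $A$, then $Z$ is $\beta$-small for $(f,A)$ for every $\beta>k-1$.
\end{theorem}

\begin{proof}
Theorem \ref{flatzeros} handles the flat zeros. In case (a) it is applied locally, with a positive multiple of the identity as $A$. It remains to show that the other zeros form a set that is $\beta$-small for $f$ for every $\beta>k-1$. We use induction on $k$ and assume (a) in dimensions $1,\dots,k-1$.

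{\it The strata.} At a zero $x$ that is not flat, let $m$ be the least order with $D^mf(x)\ne0$. Since $f\ge0$, we have $2\le m\le n-2$. Let
$$
N_x=\{v:\ D^mf(x)[v,\cdot,\dots,\cdot]=0\}.
$$
This is the kernel of the differential of $D^{m-1}f$ at $x$, and its dimension $j$ is less than $k$. Denote by $Z_{m,j}$ the set of zeros with given $m$ and $j$. It suffices to treat $Z_{m,j}$ near one of its points $a$.

Choose $k-j$ partial derivatives of $f$ of order $m-1$ whose gradients at $a$ are independent. They belong to $C^{q-1,1}$, where $q=n-m\ge2$, and they vanish on $Z_{m,j}$. If $j=0$, then $a$ is isolated in $Z_{m,j}$ and we are done. This also settles the case $k=1$.

Let $j\ge1$. After a permutation of the coordinates, the common zero set of the chosen derivatives near $a$ is the graph of a map $\phi_0\in C^{q-1,1}$ of $j$ variables. For $x\in Z_{m,j}$ near $a$, the space $N_x$ lies in the tangent space of this graph and has the same dimension, so the two coincide. The rank of the differential of $D^{m-1}f$ is at least $k-j$ near $a$, and the other conditions defining $Z_{m,j}$ are closed. Hence $Z_{m,j}$ meets a small closed ball about $a$ in a compact set. Let $Y\subset\R^j$ be the projection of that set.

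{\it A better graph.} Let $\phi$ be the Whitney extension of the $(q-1)$-jet of $\phi_0$ on $Y$ \cite[Chapter VI]{Stein}. Off $Y$, it is obtained by gluing Taylor polynomials of $\phi_0$ at nearest points of $Y$ with a Whitney partition of unity. It belongs to $C^{q-1,1}$, has the same $(q-1)$-jet as $\phi_0$ on $Y$, and satisfies
\begin{equation}
\label{extension}
|D^i\phi(y)|\le C\dist(y,Y)^{q-i}\qquad(q\le i\le n)
\end{equation}
for $y\notin Y$ near $Y$. To check (\ref{extension}), let $t=\dist(y,Y)$. The $l$-th derivatives of the polynomials glued at $y$ differ by $O(t^{q-l})$, while those of the partition functions are $O(t^{-l})$.

Put $\Phi(y)=(y,\phi(y))$, and let $\Omega$ be a small ball about the projection of $a$. Let $\Phi_\sigma$ be the mollification of $\Phi$ at scale $\sigma$ with an even kernel. Let $f_\sigma$ be the mollification of $f$ at the smaller scale $\sigma^2$. We verify (\ref{rule}) for $|v|=1$.

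Fix $y\in\Omega$ and a nearest point $b\in Y$. Put $x_0=\Phi(b)$ and $\rho=\sigma+|y-b|$. Then
\begin{equation}
\label{growth}
|D^i\Phi_\sigma(y)|\le C\rho^{-(i-q)_+}\qquad(1\le i\le n).
\end{equation}
For $i\le q$ this holds because $\Phi\in C^{q-1,1}$. For $i>q$ it follows from (\ref{extension}) if $|y-b|\ge2\sigma$, and otherwise from placing $i-q$ derivatives on the kernel. Since $D\Phi$ is Lipschitz and an even kernel preserves affine maps,
$$
\Phi_\sigma(y)=x_0+D\Phi(b)(y-b)+O(\rho^2),\qquad D\Phi_\sigma(y)=D\Phi(b)+O(\rho).
$$
The range of $D\Phi(b)$ is $N_{x_0}$. So, for $l\le m$, the tensor $D^lf_\sigma(\Phi_\sigma(y))$ is an average of $D^lf(x_0+z)$ over vectors with
$$
|z|=O(\rho),\qquad\dist(z,N_{x_0})=O(\rho^2).
$$
The form $H(z)=D^mf(x_0)[z,\dots,z]/m!$ is invariant under translations by $N_{x_0}$. Hence $|D^lH(z)|\le C\dist(z,N_{x_0})^{m-l}$ for $l<m$. Since $D^mf$ is Lipschitz, $D^lf(x_0+z)=D^lH(z)+O(|z|^{m+1-l})$ for $l\le m$. We conclude that
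\begin{gather}
\label{vanish1}
D^lf_\sigma(\Phi_\sigma(y))=O(\rho^{m+1-l})\qquad(1\le l<m),\\
\label{vanish2}
D^mf_\sigma(\Phi_\sigma(y))[\partial_v\Phi_\sigma(y),\cdot,\dots,\cdot]=O(\rho).
\end{gather}

By the chain rule, the error in (\ref{rule}) is a fixed linear combination of terms
$$
D^lf_\sigma(\Phi_\sigma)[\partial_v^{i_1}\Phi_\sigma,\dots,\partial_v^{i_l}\Phi_\sigma],\qquad1\le l<n,\quad i_s\ge1,\quad\sum_si_s=n .
$$
By (\ref{growth}), the product of the norms of the arguments is $O(\rho^{-\nu})$, where
$$
\nu=\sum_s(i_s-q)_+\le\Big(\sum_s(i_s-1)-(q-1)\Big)_+=(m+1-l)_+ .
$$
If $\nu=0$, and in particular if $l>m$, the term is bounded because $l<n$. If $l<m$, it is bounded by (\ref{vanish1}). In the remaining case $l=m$ and $\nu=1$. Then one index equals $q+1$ and the other $m-1\ge1$ indices equal $1$, so the term is bounded by (\ref{vanish2}). This proves (\ref{rule}).

By Theorem \ref{transfer}, $g=f\circ\Phi$ is a nonnegative $n$-semiconvex function of $j<k$ variables. It vanishes on $Y\cap\Omega$. By the induction hypothesis this set is $\beta$-small for $g$ for every $\beta>k-1$. Its image under $\Phi$ is a neighborhood of $a$ in $Z_{m,j}$, and it is $\beta$-small for $f$ by Theorem \ref{transfer}.
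\end{proof}

\section{Global minimum of a higher order convex function}
\label{global}

The constants in Theorem \ref{zeros} depend on the function. A compactness argument now gives a uniform statement. The polynomial $p$ in RCA can be arbitrarily large, and to deal with it we use two known facts.

\begin{itemize}
\item[(S1)] If nonempty compact fibers of one semialgebraic family converge in the Hausdorff metric, then the limit is semialgebraic \cite{Brocker}, \cite{LS}.
\item[(S2)] The domain of a semialgebraic function is a finite union of $C^n$ submanifolds on each of which the function is of class $C^n$ \cite[4.2]{DM}.
\end{itemize}

\begin{theorem}
\label{contraction}
There is $\theta_0=\theta_0(n,d,\alpha,X)\in(0,1]$ with the following property. Let $T$ be a node with $X_T\ne\emptyset$, let $p\in\Pi$, and let $F$ satisfy (\ref{A}) inside $3Q$ with
$$
|F|\le C_0,\qquad\|A\|\le1,\qquad|\det A|\le\theta_0 .
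$$
Then there are affine bijections $R_i$ with $R_i(3Q)\subset2Q$ such that the sets $R_i(Q)$ cover
\begin{equation}
\label{near}
\{x\in X_T:\ F(x)+p(x)\le\min_{X_T}(F+p)+\theta_0\}
\end{equation}
and
\begin{equation}
\label{half}
\sum_i\big(E(F,R_i(3Q))+\|AR_i'\|^n+\theta_0\big)^\alpha\le\frac12 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that, for each $\theta_0=1/j$, the statement fails for some $T_j,p_j,F_j,A_j$. Write $X_j=X_{T_j}$, and let $Z_j$ be the set (\ref{near}). Adding a constant, we may assume $\min_{X_j}p_j=0$. Then $p_j\le2C_0+1$ on $Z_j$. The sets
$$
\Gamma_j=\{(x,p_j(x)):\ x\in X_j,\ p_j(x)\le2C_0+1\}
$$
are nonempty, compact and uniformly bounded. They are fibers of one semialgebraic family, whose parameters are the coefficients of $T$ and $p$.

{\it The limit problem.} Pass to a subsequence such that $\Gamma_j\to\Gamma$ in the Hausdorff metric, $A_j\to A$, and $F_j\to F$ locally uniformly inside $3Q$. The last is possible by Theorem \ref{regularity}(a). The matrix $A$ is singular, $F$ satisfies (\ref{A}), and $\Gamma$ is semialgebraic by (S1). Let $Y\subset Q$ be the projection of $\Gamma$, and put
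$$
\psi(x)=\min\{t:\ (x,t)\in\Gamma\},\qquad\mu=\min_{(x,t)\in\Gamma}(F(x)+t).
$$
The set $Z=\{x\in Y:\ F(x)+\psi(x)=\mu\}$ is the projection of the set of minimizers in $\Gamma$, so it is compact. We have
$$
\min_{X_j}(F_j+p_j)=\min_{(x,t)\in\Gamma_j}(F_j(x)+t)\to\mu .
$$
If $x_j\in Z_j$, then every limit point $(x,t)$ of $(x_j,p_j(x_j))$ lies in $\Gamma$ and satisfies $F(x)+t=\mu$. Hence every neighborhood of $Z$ contains $Z_j$ for large $j$.

{\it The set $Z$ is small.} Fix $\beta$ with $d-1<\beta<n\alpha$, and regard $F$ as a function on the interior of $2Q$. Apply (S2) to $\psi$, and let $S\subset Y$ be one of the resulting manifolds. We show that $Z\cap S$ is $\beta$-small for $(F,A)$. This is clear if $\dim S=0$.

Let $0<\dim S<d$, and let $\Phi$ be a smooth local parametrization of $S$. By Theorem \ref{transfer}, the nonnegative function $(F+\psi)\circ\Phi-\mu$ is $n$-semiconvex. Its zero set is $\beta$-small for it by Theorem \ref{zeros}(a). By (\ref{hat}), the smooth summand $\psi\circ\Phi$ changes $\Delta$ locally by $O(|v|^n)$, so this set is also $\beta$-small for $F\circ\Phi$. Theorem \ref{transfer} shows that $Z\cap S$ is $\beta$-small for $F$.

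Let $\dim S=d$. Then the sequence $p_j$ is bounded in $\Pi$. Otherwise a subsequence of $p_j/\|p_j\|$ would converge to a nonzero polynomial vanishing on $Y$, which contains the open set $S$. So a subsequence of $p_j$ converges in $\Pi$, and $\psi$ coincides with its limit on $Y$. The nonnegative function $F+\psi-\mu$ thus satisfies (\ref{A}) on $S$ and has the same $\Delta$ as $F$. Theorem \ref{zeros}(b) applies.

{\it The covering.} A covering by $Cr^{-\beta}$ cells satisfying (\ref{small}) has
$$
\sum_B\big(\omega_F(2B)+\diam(AB)^n\big)^\alpha=O(r^{n\alpha-\beta}),
$$
which tends to zero with $r$. Let $\eta>0$. Choosing $r$ separately for each of countably many compact sets, we cover $Z$ by countably many cells with $2B\subset2Q$ for which this sum is less than $\eta$. The interiors of finitely many of the sets $\frac32B$ cover $Z$, and hence they cover $Z_j$ for large $j$.

By John's theorem, a cell $B$ lies between concentric balls of radii $1$ and $\sqrt d$ in suitable affine coordinates. A fine cubic grid in these coordinates covers $\frac32B$ by at most $C(d)$ sets $R(Q)$ with $R(3Q)\subset2B$. For each of them $\|AR'\|\le\diam(AB)$, and $E(F,R(3Q))\le C(n,d)\,\omega_F(2B)$ by (\ref{whitney}). We obtain a finite family $R_i$, independent of $j$, with
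$$
\sum_i\big(E(F,R_i(3Q))+\|AR_i'\|^n\big)^\alpha\le C(n,d,\alpha)\,\eta<\frac12
$$
for small $\eta$. By continuity, (\ref{half}) holds for $F_j$, $A_j$ and $\theta_0=1/j$ when $j$ is large. This is a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{upper}
Let $X\subset Q$ be a nonempty compact semialgebraic set, let $f\in C(3Q)$ satisfy (\ref{L}), and put $M=E(f,3Q)$. Then RCA stops and returns a point $x\in X$ with $f(x)\le\min_Xf+\eps$. The number of evaluations is at most
$$
C\Big[1+\Big(\frac M\eps\Big)^{\alpha}+\Big(\frac L\eps\Big)^{d/n}\Big],
$$
where $C$ depends only on $n$, $d$, $\alpha$ and $X$.
\end{theorem}

\begin{proof}
{\it The cost of a node.} Suppose that {\bf STEP 3} is reached with $\theta\le\theta_0$. Then $|\det A|\le\theta_0$, and Theorem \ref{contraction} applies. Since $|F-\tilde F|\le\theta/4$, the set (\ref{target}) lies in the set (\ref{near}), and (\ref{half}) implies (\ref{test}). So the search succeeds, and $\theta$ never falls below $\theta_0/2$. Each node therefore costs at most $C$ evaluations, and {\bf STEP 3} gives it at most $C$ children.

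{\it Nodes added in} {\bf STEP 3}. We have
$$
s(T\circ R_i)=s(T)\big(E(F,R_i(G))+\|AR_i'\|^n\big),
$$
so (\ref{test}) yields $\sum_is(T\circ R_i)^\alpha\le\frac12s(T)^\alpha$. Call a node a {\it root} if it was added in {\bf STEP 0} or {\bf STEP 2}. Consider a root $D$ together with all nodes that descend from it through {\bf STEP 3} alone. The sum of $s^\alpha$ over this tree is at most $2s(D)^\alpha$, and a node with children has $s>\eps/(2C_0)$. Hence the number of nodes in the tree is at most
\begin{equation}
\label{tree}
C\big(1+(s(D)/\eps)^\alpha\big).
\end{equation}
For the identity map, $s(D)\le M+L$.

{\it Nodes added in} {\bf STEP 2}. Here $L>0$, $\|A\|\le1$ and $|\det A|>\theta_0/2$. So all singular values of $A$ lie in $[\theta_0/2,1]$. Those of $T'$, and hence $h$, are comparable to $(s(T)/L)^{1/n}$. Since $|\det T'|\le1$, we have $h\le1/2$.

If $a+hQ$ meets $T(Q)$, then $a+3hQ$ lies within distance $4\sqrt d\,h$ of $T(Q)$. By the choice of $h$, it lies in $T(3Q)$. So $D(x)=a+hx$ is a node, and (\ref{certificate}) gives
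$$
s(D)\le C_0s(T)+Lh^n\le CLh^n,\qquad Lh^n\ge c\,s(T)\ge c'\eps .
$$
Each cube is added at most once, so there are at most $h^{-d}$ roots with a given $h$. By (\ref{tree}), the total number of nodes is at most
$$
C\Big(1+\Big(\frac{M+L}{\eps}\Big)^\alpha\Big)+C\sum_hh^{-d}\Big(\frac{Lh^n}{\eps}\Big)^\alpha,
$$
where $h$ runs over the powers of $2$ with $Lh^n\ge c'\eps$. Since $n\alpha<d$, the last sum is a geometric series bounded by $C(L/\eps)^{d/n}$. Also $(L/\eps)^\alpha\le1+(L/\eps)^{d/n}$. This proves termination and the bound on the cost.

{\it Precision.} Let $x^\star$ minimize $f$ on $X$. Among all processed nodes with $x^\star\in T(Q)$, choose one with the least $|\det T'|$. Suppose that it was subdivided in {\bf STEP 2}. Then $x^\star$ lies in one of the cubes $a+hQ$, which is processed at some time, and $h^d<|\det T'|$. This contradicts the choice of $T$. Suppose that it was subdivided in {\bf STEP 3}. The point $T^{-1}x^\star$ minimizes $F+p$ on $X_T$, so it belongs to (\ref{target}) and hence to some $R_i(Q)$. As $|\det R_i'|\le(2/3)^d$, this is again a contradiction.

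Thus a point $x$ was recorded at the node $T$, and (\ref{certificate}) gives
$$
f(x)\le P(x)+\frac\eps2\le P(x^\star)+\frac\eps2\le f(x^\star)+\eps .
$$
\end{proof}

\section{RCA versus other methods}
\label{comparison}

In this section $X$ has nonempty interior, and $\mathcal F(M,L)$ denotes the class of functions $f\in C(3Q)$ that satisfy (\ref{L}) and $E(f,3Q)\le M$. The proofs use the standard device of hiding a bump \cite{NY}, \cite{Novak}. Fix $b\in C^\infty(\R^d)$ supported in the open unit ball, with $0\le b\le1$ and $b(0)=1$. Let $C_b$ be such that $|\partial_v^nb|\le C_b|v|^n$.

\subsection{Adaptive and randomized methods}

\begin{theorem}
\label{lower}
There is $c=c(n,d,X)>0$ with the following property. Let $0<\eps\le cM$. Suppose that a randomized method makes at most $N$ queries and, for every $C^\infty$ function in $\mathcal F(M,L)$, returns a point $x\in X$ with $f(x)\le\min_Xf+\eps$ with probability at least $1/2$. Then
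$$
N+1\ge c\Big[\Big(\frac M\eps\Big)^{(d-1)/n}+\Big(\frac L\eps\Big)^{d/n}\Big],
$$
even if each query returns all derivatives of $f$ at the point.
\end{theorem}

\begin{proof}
Let $X$ contain the ball of radius $3\tau$ about a point $a$. Put
$$
f_0(x)=c_1M\,(|x-a|^2-\tau^2)^2\,(1+|x-a|^2)^{n/2-2},
$$
with $c_1$ so small that $f_0\le M/2$ on $3Q$. This polynomial is nonnegative, vanishes on the sphere $|x-a|=\tau$, and satisfies $\partial_v^nf_0=c_1M\,n!\,|v|^n$. Define $h$ by $h^n=2C_b\eps/(c_1M\,n!)$. For small $c$ we have $h\le\tau$. Choose $m\ge c_2h^{-(d-1)}$ disjoint open balls of radius $h$ with centers $a_i$ on the sphere, and put
$$
f_i(x)=f_0(x)-2\eps\,b\big((x-a_i)/h\big).
$$
These functions belong to $\mathcal F(M,0)$. The minimum of $f_i$ is $-2\eps$, and $f_i\ge0$ outside the $i$-th ball.

Fix the random choices of the method and run it on $f_0$. Its queries and its answer meet at most $N+1$ balls. For every other index $i$, the run on $f_i$ is the same and fails. Averaging over $i$ and over the random choices gives $N+1\ge m/2$. This proves the first term.

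For the second term let $L>0$, and take $f_0=0$ and $h^n=2C_b\eps/L$. If $h\le\tau$, then $X$ contains at least $c_2h^{-d}$ disjoint balls of radius $h$. The corresponding $f_i$ belong to $\mathcal F(M,L)$, and the same argument applies. If $h>\tau$, the second term is bounded by a constant.
\end{proof}

Theorems \ref{upper} and \ref{lower} together establish (\ref{main}).

\subsection{BFS}

For functions with bounded $n$-th derivatives, adaptation does not improve the order of the worst case. For $n$-convex functions it does.

\begin{theorem}
\label{passive}
Suppose that a deterministic method evaluates $f$ at $N$ points fixed in advance and minimizes every $f\in\mathcal F(M,0)$ over $X$ to within $\eps$. Then
$$
N+1\ge c\,(M/\eps)^{d/(n-1)}.
$$
\end{theorem}

\begin{proof}
Let $\chi(t)=(t^2-1)^2(1+t^2)^{n/2-2}$ on $[-2,2]$. Continue $\chi$ beyond $\pm2$ by its Taylor polynomials of degree $n-1$. The Taylor coefficients at $2$ are positive and $\chi$ is even. So $\chi$ is nonnegative and $n$-convex, and $\chi(t)\le C(1+|t|)^{n-1}$.

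The function $\Psi(x)=\sum_i\chi(x_i)$ vanishes at $\pm\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. On $(-2,2)^d$ it satisfies $\partial_v^n\Psi=n!\sum_iv_i^n\ge c|v|^n$. Hence $\Psi_\pm(x)=\Psi(x)-c_1b(x\mp\mathbf 1)$ are $n$-convex for small $c_1>0$.

The set $X$ contains a cube $a+2hQ$, with $h=c_2(N+1)^{-1/d}$, whose interior has no evaluation point. For small $c_3$ the two functions
$$
c_3Mh^{n-1}\,\Psi_\pm\big((x-a)/h\big)
$$
belong to $\mathcal F(M,0)$ and give the same data. They are negative on disjoint sets, and both have the minimum $-c_1c_3Mh^{n-1}$. Therefore $\eps\ge c_1c_3Mh^{n-1}$.
\end{proof}

For fixed $M$ and $L>0$, the bounds (\ref{main}) match up to a constant factor as $\eps\to0$. For $L=0$ they determine the exponent, but we do not know whether the loss $\eta$ can be removed. The number $\theta_0$ comes from a compactness argument. RCA does not need to know it, but the constant in Theorem \ref{upper} is not explicit, and no claim about practical running time is made.

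\begin{thebibliography}{99}

\bibitem{ADFN} C. S. Adjiman, S. Dallwig, C. A. Floudas and A. Neumaier, A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs, I, Comput. Chem. Eng., 22, 1137--1158 (1998)

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, On the combinatorial complexity of approximating polytopes, Discrete Comput. Geom., 58, 849--870 (2017)

\bibitem{AFM2} S. Arya, G. D. da Fonseca and D. M. Mount, Economical convex coverings and applications, arXiv:2303.08349 (2023)

\bibitem{Bachoc} F. Bachoc, T. Cesari and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, Adv. Neural Inf. Process. Syst., 34 (2021)

\bibitem{Breiman} L. Breiman and A. Cutler, A deterministic algorithm for global optimization, Math. Programming, 58, 179--199 (1993)

\bibitem{Brocker} L. Br\"ocker, Families of semialgebraic sets and limits, in Real Algebraic Geometry, Lecture Notes in Math., 1524, Springer, 145--162 (1992)

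\bibitem{DL} S. Dekel and D. Leviatan, Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation, Found. Comput. Math., 4, 345--368 (2004)

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84, 497--540 (1996)

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika, 17, 1--20 (1970)

\bibitem{FP} C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, Proc. Nat. Acad. Sci. USA, 75, 4673--4674 (1978)

\bibitem{Ger} R. Ger, Convex functions of higher orders in Euclidean spaces, Ann. Polon. Math., 25, 293--302 (1972)

\bibitem{Hager} W. Hager and D. Phan, An ellipsoidal branch and bound algorithm for global optimization, SIAM J. Optim., 20, 740--758 (2009)

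\bibitem{LS} J.-M. Lion and P. Speissegger, A geometric proof of the definability of Hausdorff limits, Selecta Math., 10, 377--390 (2004)

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983)

\bibitem{Nikitin} S. Nikitin, Leap Gradient Algorithm, arXiv:1405.5548 (2014)

\bibitem{Novak} E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math., 1349, Springer, Berlin (1988)

\bibitem{Piyavskii} S. Piyavskii, An algorithm for finding the absolute extremum of a function, USSR Comput. Math. Math. Phys., 12, 57--67 (1972)

\bibitem{Popoviciu} T. Popoviciu, Les fonctions convexes, Hermann, Paris (1944)

\bibitem{Rockafellar} R. T. Rockafellar, Convex Analysis, Princeton University Press (1970)

\bibitem{Shubert} B. Shubert, A sequential method seeking the global maximum of a function, SIAM J. Numer. Anal., 9, 379--388 (1972)

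\bibitem{Stein} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press (1970)

\bibitem{Yomdin} Y. Yomdin, Volume growth and entropy, Israel J. Math., 57, 285--300 (1987)

\bibitem{Zhao} R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986 (2026)

\end{thebibliography}

\end{document}
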